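# Continuity of Proximity Operators of Scale Invariant Functions, and a Characterization of $(\ell_1/\ell_2)^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which scale invariant functions have a proximity operator that is single-valued, or equivalently continuous, outside the set of inputs sent to the origin. They are exactly the squared ratios $(N/\ell_2)^2$ with $N$ nonnegative and sublinear. No symmetry or smoothness is assumed. It follows that $(\ell_1/\ell_2)^2$ is the only such function that agrees with $\ell_0$ on the coordinate axes and on the sign vectors. For every function in the class, the proximity operator is obtained from that of $N$ by solving one monotone scalar equation. We also measure how far uniqueness fails for other powers. For $(\ell_1/\ell_2)^p$ on $\mathbb R^n$ with $0<p<2$, the largest possible number of nonzero proximal points is exactly $\max\{1,n-\lfloor 2/p\rfloor\}$. In particular, $\ell_1/\ell_2$ belongs to the class if and only if $n\le 3$.

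**Keywords:** proximity operator, scale invariance, effective sparsity, hidden convexity, $\ell_1/\ell_2$

**MSC Classification:** 90C26, 90C32, 49J53, 52A20

## 1 Introduction

This paper studies when the proximity operator of a scale invariant function depends continuously on its input. A function on $\mathbb R^n$ is scale invariant if it is constant on every open ray from the origin. Many measures of sparsity have this property. We give each of the following the value $0$ at the origin:

- the $\ell_0$ function and the ratios $h_p(u)=(\|u\|_1/\|u\|_2)^p$ with $p>0$, see [1, 2];
- the effective sparsities $(\|u\|_q/\|u\|_1)^{q/(1-q)}$, together with their entropic limit at $q=1$ and their limit $\|u\|_1/\|u\|_\infty$ at $q=\infty$, see [3, 4].

For a lower semicontinuous function $f$ and $\rho>0$, the proximity operator is
$$
\operatorname{prox}_{\frac1\rho f}(x)=\operatorname*{arg\,min}_{u\in\mathbb R^n}\Big\{\frac\rho2\|u-x\|_2^2+f(u)\Big\}.
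$$
Continuity is a standard requirement on a thresholding rule [5]. Wang [6] proved that if this operator is single-valued everywhere, then $f+\frac\rho2\|\cdot\|_2^2$ is convex. A real-valued scale invariant $f$ would then be continuous at the origin, hence constant. Some jump is therefore unavoidable. For the functions above, a jump occurs at the boundary of the *dead zone*, the set of inputs for which the origin is a proximal point. We ask:

> Which scale invariant functions have a proximity operator with no other jumps?

The question is suggested by the work of Jia, Prater-Bennette and Shen [1]. Their WRD procedure finds a direction (the $w$-step), then a radius (the $r$-step), and then compares the result with the origin (the $d$-step). Their formulas in $\mathbb R^2$ show that $\ell_0$ and $h_2$ have the same dead zone. Outside it, the operator of $\ell_0$ jumps again when the second coordinate becomes active, while the operator of $h_2$ does not. They also found that their eigenvector method for $h_2$ does not carry over to $h_1$.

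We answer the question completely. With the normalization $f(0)=0$, there are no other jumps if and only if $\|u\|_2\sqrt{f(u)}$ is convex. This is a case of an exact formula. Call the amount by which a proximal point beats the origin its *margin*. Then the supremum of the margins at which ties occur equals the least $t\ge0$ for which $\|u\|_2\sqrt{f(u)+t}$ is convex.

This criterion singles out $h_2$. It is the only function without further jumps that takes the value $1$ at the signed coordinate vectors and the value $n$ at the sign vectors. Every other effective sparsity has a proximity operator that jumps outside its dead zone, in every dimension $n\ge2$.

For $h_p$ with $p\ne2$, we count the proximal points. When $p>2$ and $n\ge3$, there can be infinitely many. When $p<2$, the largest number of nonzero proximal points is $\max\{1,n-\lfloor2/p\rfloor\}$. For $h_1$ and $n\ge4$, a single input can have proximal points with $1,4,5,\dots,n$ nonzero entries. On the other hand, any stationary point that beats the origin by more than $(\sqrt{4n-3}-3)/4$ is the unique proximal point, and this constant is optimal.

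Earlier work on these operators concerns their computation and use. Tao [7] gave a formula for the operator of $h_1$ in terms of the unknown support size. Tao and Zhang [8] exhibited an input with three proximal points for a nonnegative variant. Shen and Song [9] reduce the operator of $h_1$ to a finite list of candidates indexed by support size. Recovery algorithms based on $h_1$ or $h_2$ appear in [10, 11]. General descriptions of nonconvex proximity operators and of their continuous relaxations are given in [12, 13]. To our knowledge, the characterization and the exact counts proved here are new.

Several of our tools are borrowed. The splitting into radius and direction is from [1]. The use of inversion in a sphere for uniqueness questions goes back to Ficken, see [14]. The principle that unique solvability under all linear perturbations forces convexity is classical; see [15], and see [16] for related duality results on Wulff shapes. Normalized convex proximal points combined with a scalar search are used on the sphere in [17].

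The paper is organized as follows. Section 2 proves the characterization. Section 3 applies it to $h_2$ and gives an algorithm for all squared ratios. Section 4 counts the proximal points of $h_p$. Section 5 concludes.

## 2 Scale Invariant Functions and the Continuity of their Proximity Operators

We write $\mathbb S^{n-1}$ for the unit sphere, $e_i$ for the coordinate vectors, and $e$ for the vector of ones. The positive part $a_+=\max\{a,0\}$ acts entrywise on vectors. A function is *sublinear* if it is convex and positively homogeneous.

Let $\mathcal F_n$ be the set of lower semicontinuous scale invariant functions $f:\mathbb R^n\to\mathbb R$ with $f(0)=0$. The last condition is only a normalization. Lower semicontinuity at the origin implies $f\ge0$. Put
$$
F_x(u)=\|u-x\|_2^2+f(u),\qquad P_f(x)=\operatorname*{arg\,min}F_x .
$$
The set $P_f(x)$ is nonempty and compact. Scale invariance gives
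$$
\operatorname{prox}_{\frac1\rho f}(x)=c^{-1}P_f(cx),\qquad c=\sqrt{\rho/2},\tag{1}
$$
and this change of variables preserves objective values. We therefore work with $P_f$, that is, with $\rho=2$. All results transfer to every $\rho>0$.

The margin and the dead zone are
$$
\gamma(x)=F_x(0)-\min F_x,\qquad Z_f=\{x:\gamma(x)=0\}.
$$
We call $u$ *stationary* for $F_x$ if $F_x(u')\ge F_x(u)-o(\|u'-u\|_2)$ as $u'\to u$. Every local minimizer is stationary.

### 2.1 Properties

The first lemma is the WRD reduction of [1], stated without permutation invariance. For $w\in\mathbb S^{n-1}$, let $G_x(w)=f(w)-\langle x,w\rangle_+^2$.

**Lemma 2.1.** *Let $f\in\mathcal F_n$. Then $\gamma(x)=\max\{0,-\min G_x\}$, and $\gamma$ is continuous. The nonzero points of $P_f(x)$ are exactly the vectors $\langle x,w\rangle w$ with $w\in\mathbb S^{n-1}$, $\langle x,w\rangle>0$ and $G_x(w)=-\gamma(x)$.*

*Proof.* For $r>0$ and $w\in\mathbb S^{n-1}$,
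$$
F_x(rw)-F_x(0)=r^2-2r\langle x,w\rangle+f(w).\tag{2}
$$
If $\langle x,w\rangle\le0$, this is positive and $G_x(w)\ge0$. Otherwise its minimum over $r$ is $G_x(w)$, attained only at $r=\langle x,w\rangle$. This proves the formula for $\gamma$ and the last statement. The formula shows that $\gamma$ is a finite convex function, so it is continuous. ∎

**Lemma 2.2.** *Let $f\in\mathcal F_n$ and let $U$ be open. Then $P_f$ is single-valued on $U$ if and only if it has a continuous selection on $U$.*

*Proof.* Every $u\in P_f(x)$ satisfies $\|u-x\|_2\le\|x\|_2$. The graph of $P_f$ is closed, by lower semicontinuity. Hence single-valuedness implies continuity.

Conversely, let $T$ be a continuous selection, and let $x\in U$ and $u\in P_f(x)$. Adding the optimality inequalities at $x$ and $x+\varepsilon h$ gives $\langle T(x+\varepsilon h)-u,h\rangle\ge0$ for small $\varepsilon>0$. Thus $\langle T(x)-u,h\rangle\ge0$ for all $h$, and $u=T(x)$. ∎

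### 2.2 Reformulation and characterization

For $t\ge0$, define
$$
N_t(u)=\|u\|_2\sqrt{f(u)+t},\qquad B_t=\{v:N_t(v)\le1\}.
$$
The function $N_t$ is nonnegative and positively homogeneous. Hence convexity of $N_t$, of $N_t^2$ and of $B_t$ are equivalent. The *defect* of $f$ is
$$
\delta(f)=\inf\{t\ge0:N_t\text{ is convex}\}\in[0,\infty].
$$
We have $N_t^2=N_s^2+(t-s)\|\cdot\|_2^2$, and pointwise limits preserve convexity. Therefore $N_t$ is convex exactly when $t\ge\delta(f)$.

For $t>0$ the set $B_t$ is compact. Inversion turns the proximal problem at margin $t$ into linear optimization over this set.

**Lemma 2.3.** *Let $f\in\mathcal F_n$ and $t>0$. Then $\gamma(x)=t$ if and only if $\max_{v\in B_t}\langle x,v\rangle=1$. In that case, $v\mapsto v/\|v\|_2^2$ is a bijection from the set of maximizers onto $P_f(x)$.*

*Proof.* For a unit vector $w$, the inequality $G_x(w)\ge-t$ is equivalent to $\langle x,w\rangle\le N_t(w)$, and the equality cases agree. The first statement now follows from Lemma 2.1. The maximizers are the points $v=w/N_t(w)$ for which equality holds. For such a point, $v/\|v\|_2^2=N_t(w)w=\langle x,w\rangle w$. By Lemma 2.1, these are the proximal points. ∎

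**Theorem 2.4.** *Let $f\in\mathcal F_n$ and $\delta=\delta(f)$. The following statements hold:*

*(i) For every $t\in(0,\delta)$, there is an $x$ with $\gamma(x)=t$ such that $P_f(x)$ has at least two points.*

*(ii) If $u$ is stationary for $F_x$ and $F_x(0)-F_x(u)>\delta$, then $P_f(x)=\{u\}$.*

*(iii) On the open set $\{x:\gamma(x)>\delta\}$, the operator $P_f$ is single-valued and locally Lipschitz.*

*In particular, with the convention $\sup\emptyset=0$,*
$$
\delta(f)=\sup\{\gamma(x):P_f(x)\text{ is not a singleton}\}.\tag{3}
$$

*Proof.* (i) Let $t>0$, and suppose that $P_f(x)$ is a singleton whenever $\gamma(x)=t$. We show that $B_t$ is convex, so that $t\ge\delta$.

The convex hull $C$ of $B_t$ is compact. It has the origin in its interior, because $B_t$ contains a positive multiple of each $\pm e_i$. Let $v$ be a boundary point of $C$. A supporting hyperplane at $v$ can be written as $\langle x,\cdot\rangle=1$, and then $\max_{B_t}\langle x,\cdot\rangle=1$. By Lemma 2.3, $\gamma(x)=t$, so the maximizer over $B_t$ is unique.

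Write $v$ as a convex combination, with positive weights, of points of $B_t$. Each of these points must be a maximizer, so $v\in B_t$. Thus $B_t$ contains the boundary of $C$. Since $B_t$ is star-shaped about the origin, $B_t=C$.

(ii) Put $t=F_x(0)-F_x(u)>\delta$. Then $u\ne0$, and we write $u=rw$ with $r>0$ and $w\in\mathbb S^{n-1}$. Stationarity along the ray and (2) give $r=\langle x,w\rangle$ and $t=r^2-f(w)$. The point $\bar v=w/r$ therefore lies on the hyperplane $H=\{v:\langle x,v\rangle=1\}$, and $N_t(\bar v)=1$. For $v\in H$, direct expansion gives
$$
F_x\big(v/\|v\|_2^2\big)-F_x(u)=\frac{N_t(v)^2-1}{\|v\|_2^2}.
$$
Inversion is smooth near $\bar v$ and sends $\bar v$ to $u$. Hence $N_t(v)^2\ge1-o(\|v-\bar v\|_2)$ on $H$. The function $N_t^2=N_\delta^2+(t-\delta)\|\cdot\|_2^2$ is strongly convex. So $\bar v$ minimizes it on $H$, and
$$
N_t(v)^2\ge1+(t-\delta)\|v-\bar v\|_2^2\qquad(v\in H).
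$$
Let $w'$ be a unit vector with $c=\langle x,w'\rangle>0$. Taking $v=w'/c$ and multiplying by $c^2$, we obtain
$$
G_x(w')-G_x(w)\ge(t-\delta)\Big\|w'-\frac crw\Big\|_2^2\ge(t-\delta)\big(1-\langle w,w'\rangle^2\big).\tag{4}
$$
If $\langle x,w'\rangle\le0$, then $G_x(w')\ge0>G_x(w)$. So $w$ is the only minimizer of $G_x$, and Lemma 2.1 gives $P_f(x)=\{u\}$.

(iii) By (ii) and Lemma 2.2, $P_f$ is single-valued and continuous on this set. Take $x,x'$ in a small neighborhood of one of its points. Let $w,w'$ be the directions of their proximal points, and let $\theta$ be the angle between $w$ and $w'$. By continuity, $\theta<\pi/2$, $\langle x,w'\rangle>0$ and $\langle x',w\rangle>0$. Adding (4) for $x$ and for $x'$ gives
$$
(\gamma(x)+\gamma(x')-2\delta)\sin^2\theta\le(x-x')^\top\big(ww^\top-w'w'^\top\big)(x+x').
$$
The matrix on the right has spectral norm $\sin\theta$. Therefore
$$
\|w-w'\|_2\le\sqrt2\sin\theta\le\frac{\sqrt2\,\|x+x'\|_2}{\gamma(x)+\gamma(x')-2\delta}\,\|x-x'\|_2 .
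$$
Thus $w$, and with it $\langle x,w\rangle w$, is a locally Lipschitz function of $x$. ∎

We can now answer the question of the introduction.

**Theorem 2.5.** *For $f\in\mathcal F_n$, the following statements are equivalent:*

*(a) $P_f$ is single-valued outside $Z_f$.*

*(b) $P_f$ has a continuous selection outside $Z_f$.*

*(c) $P_f$ is single-valued and locally Lipschitz outside $Z_f$.*

*(d) There is a sublinear $N:\mathbb R^n\to[0,\infty)$ such that $f(u)=(N(u)/\|u\|_2)^2$ for all $u\neq0$.*

*Proof.* Statement (d) says that $\delta(f)=0$. It follows from (a) by Theorem 2.4(i), and it implies (c) by Theorem 2.4(iii). Clearly (c) implies (b), and (b) implies (a) by Lemma 2.2. ∎

We remark that, by Lemma 2.1,
$$
Z_f=\{x:\langle x,u\rangle\le N_0(u)\text{ for all }u\}.\tag{5}
$$
When $\delta(f)=0$, this makes $N_0$ the support function of $Z_f$. Hence every compact convex set containing the origin is the dead zone of exactly one function satisfying Theorem 2.5.

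**Example 2.6.** Both $\ell_0$ and $h_2$ have dead zone $[-1,1]^n$. For $h_2$ we have $N_0=\|\cdot\|_1$, so $\delta(h_2)=0$. For $\ell_0$ and $n\ge2$, every $N_t$ is discontinuous, so the defect is infinite. This agrees with (3), since hard thresholding has a tie at $ae_1+e_2$ for arbitrarily large $a$.

## 3 The Proximity Operators of Squared Ratios

We first show that only one function of defect zero counts nonzero entries correctly. We then compute the proximity operator of every function of defect zero.

### 3.1 Special case: $h_2$ among the measures of sparsity

Call $f\in\mathcal F_n$ *calibrated* if $f(\pm e_i)=1$ for all $i$ and $f(\epsilon)=n$ for all $\epsilon\in\{-1,1\}^n$. The $\ell_0$ function and all effective sparsities are calibrated.

**Theorem 3.1.** *The function $h_2$ is the only calibrated function whose proximity operator is single-valued outside its dead zone. More precisely, every calibrated $f$ satisfies*
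$$
\sup_u|f(u)-h_2(u)|\le2n^{3/2}\,\delta(f).
$$

*Proof.* By Theorem 2.5 and Example 2.6, it suffices to prove the inequality. We may assume that $t=\delta(f)$ is finite. Then $N_t$ is sublinear and $N_t(\pm e_i)=\sqrt{1+t}$. Hence
$$
D(u):=\sqrt{1+t}\,\|u\|_1-N_t(u)\ge0 .
$$
On each closed orthant, $\|\cdot\|_1$ is linear, so $D$ is superadditive. Let $w$ be a unit vector in the orthant of the sign vector $\epsilon$. Then $\epsilon-w$ lies in the same orthant, and
$$
D(w)\le D(\epsilon)=n\sqrt{1+t}-\sqrt{n(n+t)}\le\frac{(n-1)t}{\sqrt{1+t}}.
$$
Now use the identity
$$
h_2(w)-f(w)=D(w)\big(\sqrt{1+t}\,\|w\|_1+N_t(w)\big)-t\,(h_2(w)-1).
$$
The first term on the right lies in $[0,2\sqrt n(n-1)t]$. The subtracted term lies in $[0,(n-1)t]$. The inequality follows. ∎

Two further consequences are immediate. First, if $\delta(f)=0$ and $f(\pm e_i)\le1$ for all $i$, then sublinearity gives $f\le h_2$. So $h_2$ is the greatest minorant of $\ell_0$ that satisfies Theorem 2.5.

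Second, consider $n\times n$ matrices with the Frobenius norm. Let $f$ have defect zero and agree with the rank on rank-one matrices and on orthogonal matrices. Apply Theorem 3.1 to $u\mapsto f(U\operatorname{diag}(u)V^\top)$ for each pair of orthogonal matrices $U,V$. This shows that $f$ is the squared ratio of the nuclear norm to the Frobenius norm.

The Euclidean data term is forced as well.

**Proposition 3.2.** *Let $f$ be calibrated and let $A$ be an invertible $n\times n$ matrix. The following statements are equivalent:*

*(a) For every $b$, either the origin minimizes $\|Au-b\|_2^2+f(u)$ or the minimizer is unique.*

*(b) $f=h_2$, and $A^\top A$ is a multiple of the identity.*

*Proof.* By Theorem 2.5 applied to $f\circ A^{-1}$, statement (a) holds if and only if $\|Au\|_2\sqrt{f(u)}$ is sublinear. Thus (b) implies (a).

Assume (a), and let $a_1,\dots,a_n$ be the columns of $A$. For each sign vector $\epsilon$, sublinearity and the Cauchy–Schwarz inequality give
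$$
n\|A\epsilon\|_2^2\le\Big(\sum_i\|a_i\|_2\Big)^2\le n\sum_i\|a_i\|_2^2 .
$$
The average of the left side over $\epsilon$ equals the right side. Hence equality holds throughout, for every $\epsilon$. So the columns have equal norms, and $\|A\epsilon\|_2^2$ does not depend on $\epsilon$. Averaging $\epsilon_i\epsilon_j\|A\epsilon\|_2^2$ gives $\langle a_i,a_j\rangle=0$ for $i\ne j$. Consequently $N_0$ is sublinear, and Theorem 3.1 gives $f=h_2$. ∎

### 3.2 General case: computing the proximity operator of $(N/\ell_2)^2$

Let $N:\mathbb R^n\to[0,\infty)$ be sublinear. For a fixed $x$ and $\tau\in[0,1]$, let
$$
v_\tau=\operatorname{prox}_{\tau N}(x)=\operatorname*{arg\,min}_v\Big\{\frac12\|v-x\|_2^2+\tau N(v)\Big\}.
$$
This minimizer is unique and depends continuously on $\tau$.

**Theorem 3.3.** *Let $f=(N/\|\cdot\|_2)^2$, with $f(0)=0$. Then $x\in Z_f$ if and only if $v_1=0$. If $x\notin Z_f$, the function*
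$$
T(\tau)=\frac{N(v_\tau)}{\langle x,v_\tau\rangle}
$$
*is well defined, continuous and nonincreasing on $[0,1]$. It has a unique fixed point $\tau^\star$, and*
$$
P_f(x)=\{\langle x,w\rangle w\},\qquad w=v_{\tau^\star}/\|v_{\tau^\star}\|_2 .
$$

*Proof.* By (5), $Z_f=\partial N(0)$. The optimality conditions for $v_\tau$ are therefore
$$
x-v_\tau\in\tau Z_f,\qquad\langle x-v_\tau,v_\tau\rangle=\tau N(v_\tau).
$$
Thus $v_\tau=0$ if and only if $x\in\tau Z_f$. This proves the first statement. Since $\tau Z_f\subseteq Z_f$, it also shows that no $v_\tau$ vanishes when $x\notin Z_f$.

Assume $x\notin Z_f$. Put $R=\|v_\tau\|_2$, $w=v_\tau/R$, $s=N(w)$ and $r=\langle x,w\rangle$. The optimality conditions give
$$
r=R+\tau s,\qquad\langle x,z\rangle\le R+\tau N(z)\quad(z\in\mathbb S^{n-1}).\tag{6}
$$
In particular $r>0$, so $T(\tau)=s/r$ is well defined and continuous. Also $T(0)\ge0$ and $T(1)<1$.

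Let primes refer to a parameter $\tau'>\tau$. Applying (6) at both parameters gives $\tau(s-s')\le r-r'\le\tau'(s-s')$. Hence $s\ge s'$, and
$$
sr'-s'r=(s-s')r'-s'(r-r')\ge(s-s')R'\ge0 .
$$
So $T$ is nonincreasing and has a unique fixed point $\tau^\star\in[0,1)$.

At $\tau=\tau^\star$ we have $s=\tau r$. Put $t=r^2-s^2=(1-\tau^2)r^2>0$, so that $R=\sqrt{1-\tau^2}\sqrt t$. By (6) and the Cauchy–Schwarz inequality,
$$
\langle x,z\rangle\le\sqrt{1-\tau^2}\sqrt t+\tau N(z)\le\sqrt{t+f(z)}\qquad(z\in\mathbb S^{n-1}).
$$
Thus $G_x(z)\ge-t=G_x(w)$. Lemma 2.1 and Theorem 2.5 complete the proof. ∎

The theorem gives the following form of the WRD procedure, in which the $d$-step comes first.

**Algorithm 1** (a point of $\operatorname{prox}_{\frac1\rho f}(x)$ for $f=(N/\ell_2)^2$).

1. Set $c=\sqrt{\rho/2}$ and replace $x$ by $cx$.
2. ($d$-step) If $\operatorname{prox}_N(x)=0$, return $0$.
3. ($w$-step) Find the zero $\tau^\star$ of the increasing function $\tau-T(\tau)$ on $[0,1]$. Set $w=v_{\tau^\star}/\|v_{\tau^\star}\|_2$.
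4. ($r$-step) Return $c^{-1}\langle x,w\rangle w$.

Bisection locates $\tau^\star$ to within $2^{-k}$ using $k$ evaluations of the convex proximity operator. No symmetry is needed, so $N$ may be a total variation seminorm or an overlapping group norm. For $N=\|\cdot\|_1$ and a fixed support, the equation $\tau=T(\tau)$ is the quadratic equation that defines the eigenvectors used in [1].

## 4 The Proximity Operator of $h_p$ for $p\neq2$

In this section $f=h_p$, with $h_p(0)=0$ as in [1]. The value at the origin matters, because it affects the dead zone. For $t\ge0$ and $s>0$, put
$$
\phi(s)=\sqrt{s^p+t},\qquad\psi(s)=\phi(s)-s\phi'(s)=\frac{t+(1-p/2)s^p}{\phi(s)}.
$$
Then $N_t(u)=\|u\|_2\,\phi(\|u\|_1/\|u\|_2)$ for $u\ne0$.

### 4.1 The case $p>2$

**Proposition 4.1.** *Let $p>2$ and $n\ge2$. Then $\delta(h_p)=(p/2-1)n^{p/2}$. If $n\ge3$, some input outside the dead zone has infinitely many proximal points.*

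*Proof.* Let $1<\sigma<\sqrt n$, and let $x=\alpha e$ with $\alpha>0$ and $\alpha^2=\frac p2\sigma^{p-2}$. For a unit vector $w$,
$$
-G_x(w)\le\alpha^2\|w\|_1^2-\|w\|_1^p\le(p/2-1)\sigma^p.
$$
Equality holds throughout exactly when $w\ge0$ and $\|w\|_1=\sigma$. There are two such vectors if $n=2$ and infinitely many if $n\ge3$. Letting $\sigma\to\sqrt n$ in (3) gives the lower bound on $\delta(h_p)$.

Now let $t=(p/2-1)n^{p/2}$. The function $\phi$ is convex and increasing, and $\psi\ge0$ on $[1,\sqrt n]$. Writing $\phi$ as the maximum of its tangent lines gives
$$
N_t(u)=\max_{1\le\sigma\le\sqrt n}\big\{\phi'(\sigma)\|u\|_1+\psi(\sigma)\|u\|_2\big\},
$$
which is convex. ∎

### 4.2 The case $0<p<2$: an upper bound

From now on $0<p<2$, so that $\psi>0$. Let $m=\lfloor2/p\rfloor$. For $s\ge1$, define
$$
\kappa(s)=\begin{cases}s^2-\psi(s)/\phi''(s),&\text{if }\phi''(s)<0;\\+\infty,&\text{otherwise.}\end{cases}
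$$
Lemma 4.3 will show that $\kappa$ controls the support sizes of proximal points. With $y=1+ts^{-p}$, differentiation gives
$$
\phi''(s)=-\frac{s^{2p-2}}{4\phi(s)^3}\big(p^2+2p(1-p)y\big).
$$
Hence, wherever $\kappa$ is finite,
$$
\kappa(s)=s^2+s^2\,\frac{2y(2y-p)}{p^2+2p(1-p)y}.\tag{7}
$$

**Lemma 4.2.** *The following statements hold:*

*(i) $\kappa(s)\ge(1+2/p)s^2$, with equality when $t=0$.*

*(ii) If $1\le a<b<c$ and $\kappa(a),\kappa(c)$ are finite, then $\kappa(b)<\max\{\kappa(a),\kappa(c)\}$.*

*Proof.* (i) The fraction in (7) equals $2(2y-p)/\big(p^2/y+2p(1-p)\big)$. Its value at $y=1$ is $2/p$, and it increases with $y$ as long as its denominator is positive.

(ii) Suppose that $p\le1$. The denominator in (7) is positive and nonincreasing in $s$. The product
$$
s^2y(2y-p)=s^{2-2p}(s^p+t)\big((2-p)s^p+2t\big)
$$
is increasing. Hence $\kappa$ is strictly increasing.

Suppose that $p>1$, and put $z=\log s$. The functions $y=1+te^{-pz}$ and $2y-p=(2-p)+2te^{-pz}$ are log-convex in $z$. The denominator in (7) is concave in $z$. It is therefore positive on an interval, where its reciprocal is log-convex. On that interval the second term of (7) is log-convex, hence convex, and the first term $e^{2z}$ is strictly convex. So $\kappa$ is finite on an interval and strictly convex there as a function of $z$. ∎

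Fix $x\ge0$ and take $t=\gamma(x)$. Call a unit vector *optimal* if it is the direction of a nonzero point of $P_{h_p}(x)$. Since $\phi>0$, Lemma 2.1 gives
$$
\langle x,w\rangle\le\phi(\|w\|_1)\qquad(w\in\mathbb S^{n-1}),\tag{8}
$$
with equality exactly at the optimal vectors. This includes the case $t=0$.

**Lemma 4.3.** *The following statements hold:*

*(i) Every optimal $w$ is a positive multiple of $(x-\tau e)_+$, with threshold $\tau=\phi'(\|w\|_1)$.*

*(ii) Every optimal $w$ satisfies $\|w\|_0\le\kappa(\|w\|_1)$.*

*(iii) Let $w,w'$ be distinct optimal vectors with thresholds $\tau>\tau'$. Then there is a $\sigma$ with $\|w\|_1<\sigma<\|w'\|_1$ and $\kappa(\sigma)\le\|w'\|_0$.*

*Proof.* (i) Let $s=\|w\|_1$. By (8), $w$ minimizes $N_t-\langle x,\cdot\rangle$ on $\mathbb R^n$. By the chain rule, $N_t$ has the same directional derivatives at $w$ as the convex function $\tau\|\cdot\|_1+\psi(s)\|\cdot\|_2$. Hence $x\in\tau\,\partial\|\cdot\|_1(w)+\psi(s)w$. This is the optimality condition for soft thresholding, so $\psi(s)w=(x-\tau e)_+$.

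For the other two items, consider a unit-speed arc $w(\theta)$ of a great circle. Assume that it consists of nonnegative vectors supported in a fixed set of $k$ indices. Put
$$
s(\theta)=\langle e,w(\theta)\rangle,\qquad d(\theta)=\phi(s(\theta))-\langle x,w(\theta)\rangle\ge0.
$$
We have $\ddot w=-w$, and the vectors $w,\dot w$ are orthonormal. Differentiation and Bessel's inequality give
$$
\ddot d+d=\psi(s)+\phi''(s)\dot s^2,\qquad s^2+\dot s^2\le k.\tag{9}
$$

(ii) Let $k=\|w\|_0$ and $s=\|w\|_1$. If $k=s^2$, the claim follows from Lemma 4.2(i). Otherwise, take a short arc through $w$ in the plane spanned by $w$ and the indicator vector of its support. On this arc $\dot s^2=k-s^2$. At $w$ we have $d=0$ and $\ddot d\ge0$. So (9) gives $\psi(s)+\phi''(s)(k-s^2)\ge0$, which means $k\le\kappa(s)$.

(iii) Let $a=(x-\tau'e)_+$ and $b=(x-\tau e)_+$. On the support of $a$, the ratio $b_i/a_i=(1-(\tau-\tau')/a_i)_+$ is a nondecreasing function of $a_i$. Chebyshev's sum inequality with weights $a_i$ gives $\|a\|_1\langle a,b\rangle\ge\|a\|_2^2\|b\|_1$. After normalization, this reads
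$$
\|w'\|_1\langle w,w'\rangle\ge\|w\|_1 .
$$
Take the arc from $w(0)=w$ to $w(\theta_1)=w'$, where $0<\theta_1<\pi/2$. Then (9) holds with $k=\|w'\|_0$, and
$$
\dot s(\theta_1)=\frac{\|w'\|_1\cos\theta_1-\|w\|_1}{\sin\theta_1}\ge0.
$$
Since $\ddot s=-s<0$, the function $s$ is strictly increasing on $[0,\theta_1]$.

The function $d$ vanishes at both ends of the arc. Two integrations by parts give
$$
\int_0^{\theta_1}(\ddot d+d)\sin\frac{\pi\theta}{\theta_1}\,\mathrm d\theta=\Big(1-\frac{\pi^2}{\theta_1^2}\Big)\int_0^{\theta_1}d\,\sin\frac{\pi\theta}{\theta_1}\,\mathrm d\theta\le0 .
$$
So $\psi(s)+\phi''(s)\dot s^2\le0$ at some interior point. There $\phi''(s)<0$ and $\kappa(s)\le s^2+\dot s^2\le\|w'\|_0$. Take $\sigma$ to be the value of $s$ at this point. ∎

**Proposition 4.4.** *For every $x\in\mathbb R^n$, the set $P_{h_p}(x)$ has at most $\max\{1,n-m\}$ nonzero points.*

*Proof.* By sign invariance we may assume $x\ge0$. Let $w_1,\dots,w_M$ be distinct optimal vectors, with $M\ge2$. By Lemma 4.3(i) their thresholds are distinct. Order the vectors by decreasing threshold, and put $s_j=\|w_j\|_1$ and $k_j=\|w_j\|_0$. Then $k_1\le\dots\le k_M$. Lemma 4.3 provides numbers $\sigma_j$ with
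$$
s_{j-1}<\sigma_j<s_j,\qquad\kappa(\sigma_j)\le k_j\le\kappa(s_j)\qquad(2\le j\le M).
$$
Since $\sigma_2>1$, Lemma 4.2(i) gives $k_2>1+2/p$, so $k_2\ge m+2$. For $2\le j<M$, Lemma 4.2(ii) gives
$$
k_j\le\kappa(s_j)<\max\{\kappa(\sigma_j),\kappa(\sigma_{j+1})\}\le k_{j+1}.
$$
Therefore $n\ge k_M\ge m+M$. ∎

### 4.3 The case $0<p<2$: the bound is attained

We build an input one coordinate at a time. Each new coordinate is made just large enough to create a new proximal point while keeping all the earlier ones.

**Proposition 4.5.** *Let $n\ge m+2$. For every sufficiently small $t\ge0$, there is an $x\in\mathbb R^n$ with $\gamma(x)=t$ that has proximal points of support sizes $1,m+2,m+3,\dots,n$.*

*Proof.* **Step 1: a change of variable.** Let $L=\sqrt{n+1}$. For small $t$ we have $\phi''<0$ on $[1,L]$. So $\tau=\phi'(s)$ is a decreasing diffeomorphism from $[1,L]$ onto $J=[\phi'(L),\phi'(1)]$. Define on $J$
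$$
K(\tau)=\kappa(s),\qquad\Psi(\tau)=\psi(s)^2 .
$$
Since $\psi'=-s\phi''$, we have
$$
\Psi'(\tau)=-2s\psi(s),\qquad\Psi''(\tau)=2K(\tau).\tag{10}
$$
For $t=0$, the function $K$ is a positive multiple of $\tau^{-\beta}$ with $\beta=4/(2-p)>2$. In that case $KK''/(K')^2=1+1/\beta<3/2$. It follows that, for all small $t\ge0$,
$$
\begin{gathered}
K'<0\quad\text{and}\quad2KK''<3(K')^2\quad\text{on }J,\\
m+1\le K(\phi'(1))<m+2,\qquad K(\phi'(L))>n+1.
\end{gathered}\tag{11}
$$
Indeed, the weak inequality follows from Lemma 4.2(i). The strict inequalities hold at $t=0$. They persist because all the quantities are continuous in $(s,t)$ near the compact set $[1,L]\times\{0\}$.

**Step 2: the induction.** Given $x_1,\dots,x_k$, let $S_k(\tau)=\sum_{i\le k}(x_i-\tau)_+^2$. Call $\tau\in J$ a *contact point* of $S_k$ if $S_k(\tau)=\Psi(\tau)$ and $S_k'(\tau)=\Psi'(\tau)$. For $k=m+1,\dots,n$, we construct $x_1,\dots,x_k$ and points $\tau_{m+1}>\dots>\tau_k$ of $J$ such that:

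(A) $S_k\le\Psi$ on $J$, and $\tau_{m+1},\dots,\tau_k$ are contact points of $S_k$;

(B) $x_i\ge\tau_k$ for all $i\le k$, and $k\le K(\tau_k)<k+1$.

Start with $\tau_{m+1}=\phi'(1)$, $x_1=\phi(1)$ and $x_2=\dots=x_{m+1}=\tau_{m+1}$. Since $x_1-\tau_{m+1}=\psi(1)$, equation (10) shows that $\tau_{m+1}$ is a contact point. In the interior of $J$ we have $(\Psi-S_{m+1})''=2(K-m-1)\ge0$. This gives (A), and (B) follows from (11).

Suppose that (A) and (B) hold for some $k<n$. For $z\ge0$ with $\tau_k-z\in J$, put
$$
q(z)=K(\tau_k-z)-k,\qquad E(z)=(\Psi-S_k)(\tau_k-z).
$$
Then $E(0)=E'(0)=0$ and $E''=2q$. By (B) and (11), $q$ increases strictly from $q(0)\in[0,1)$ and takes the value $2$ at some $\bar z$. In particular, $q$, $E'$ and $E$ are positive for $z>0$.

We claim that
$$
EE''<(E')^2\quad\text{on }(0,\bar z].\tag{12}
$$
On this interval $q\le\frac23(q+k)$. So (11) gives $qq''<(q')^2$, and $q/q'$ is strictly increasing. Now let $g$ be any smooth function on $[0,\bar z]$ with $g(0)\ge0$, such that $g'>0$ and $g/g'$ is strictly increasing on $(0,\bar z]$. Its integral satisfies
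$$
I(z):=\int_0^zg<\frac{g(z)}{g'(z)}\int_0^zg'\le\frac{g(z)^2}{g'(z)}.
$$
That is, $II''<(I')^2$, and so $I/I'$ is strictly increasing as well. Applying this first to $g=2q$ and then to $g=E'$ proves (12).

Consider $W=(E')^2-4E$. We have $W(0)=0$ and $W'=4E'(q-1)$. Thus $W$ decreases while $q<1$ and increases afterwards. Since $E''(\bar z)=4$, inequality (12) gives $W(\bar z)>0$. So $W$ has exactly one positive zero $z_1$, it changes sign there from negative to positive, and
$$
1<q(z_1)<2.\tag{13}
$$
The derivative of $z-\sqrt{E(z)}$ has the sign of $-W$. This function therefore attains its maximum at $z_1$, with a value $\zeta\in(0,z_1)$. Set
$$
x_{k+1}=\tau_k-\zeta,\qquad\tau_{k+1}=\tau_k-z_1 .
$$
At $\tau=\tau_k-z$, the new term of $S_{k+1}$ is $(z-\zeta)_+^2$. It is at most $E(z)$, with equality of values and of derivatives at $z_1$. For $\tau\ge\tau_k$, the new term and its derivative vanish. This proves (A) for $k+1$. Statement (B) follows from $\zeta<z_1$ and (13).

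**Step 3: the proximal points.** Let $x=(x_1,\dots,x_n)$. For a unit vector $w$, put $s=\|w\|_1$ and $\tau=\phi'(s)\in J$. By the Cauchy–Schwarz inequality and (A),
$$
\langle x,w\rangle\le\tau s+\sqrt{S_n(\tau)}\le\tau s+\psi(s)=\phi(s).
$$
Next, let $\tau=\phi'(s)$ be one of the contact points $\tau_k$, and put $w=(x-\tau e)_+/\psi(s)$. The contact conditions and (10) give $\|w\|_2=1$ and $\|w\|_1=s$. Hence $\langle x,w\rangle=\psi(s)+\tau s=\phi(s)$.

It follows that $\min G_x=-t$. So $\gamma(x)=t$, and each of these vectors $w$ is optimal. By construction, the support has size $1$ for $k=m+1$ and size $k$ for $k\ge m+2$. ∎

**Theorem 4.6.** *Let $0<p<2$, $\rho>0$ and $M=\max\{1,n-\lfloor2/p\rfloor\}$. The largest cardinality of $\operatorname{prox}_{\frac1\rho h_p}(x)$ is $M$ over the inputs outside the dead zone, and $M+1$ over all inputs.*

*Proof.* By (1) we may take $\rho=2$. Proposition 4.4 gives both upper bounds. If $n\ge m+2$, Proposition 4.5 shows that they are attained: take $t>0$ for the first and $t=0$ for the second. If $n\le m+1$, then $M=1$. Every input outside the dead zone then attains the first bound, and $P_{h_p}(e_1)=\{0,e_1\}$ attains the second. ∎

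Together with Example 2.6 and Proposition 4.1, this settles the whole family. For $n\ge2$, the proximity operator of $h_p$ is continuous outside its dead zone if and only if
$$
p=2\qquad\text{or}\qquad p(n-1)\le2 .
$$
The square is the only power that works in all dimensions.

### 4.4 Special case: the proximity operator of $h_1$

**Theorem 4.7.** *The largest number of proximal points of $h_1$ on $\mathbb R^n$ is $\max\{2,n-1\}$. Moreover,*
$$
\delta(h_1)=\max\Big\{0,\frac{\sqrt{4n-3}-3}{4}\Big\}.
$$

*Proof.* The first statement is Theorem 4.6 with $p=1$. For the second, (7) becomes $\kappa(s)=3s^2+6st+4t^2$. Put $t_n=(\sqrt{4n-3}-3)/4$. For $t\ge0$, the inequality $\kappa(1)<n$ is equivalent to $t<t_n$.

Let $0<t<\delta(h_1)$. By Theorem 2.4(i) and sign invariance, some $x\ge0$ of margin $t$ has two optimal vectors. Lemma 4.3(iii) gives $\kappa(1)<\kappa(\sigma)\le n$, so $t<t_n$. Hence $\delta(h_1)\le\max\{0,t_n\}$.

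Now let $t>\delta(h_1)$, and let $w$ be a unit vector with positive entries. Put $s=\|w\|_1$ and $x=\nabla N_t(w)=\phi'(s)e+\psi(s)w$. Since $N_t$ is sublinear, $\langle x,\cdot\rangle\le N_t$, with equality at $w$. So $\gamma(x)=t$ and $w$ is optimal. Lemma 4.3(ii) gives $n\le\kappa(s)$. Letting $w\to e_1$, we obtain $t\ge t_n$. Hence $\delta(h_1)\ge t_n$. ∎

By Theorem 2.4, this gives a test for the output of a local method. A stationary point that beats the origin by more than $\delta(h_1)$ is the unique proximal point, and no smaller nonnegative constant has this property. For $n\le3$, any strict improvement on the origin suffices.

**Example 4.8.** Take $p=1$, $n=4$ and $t=0$. The construction of Proposition 4.5 gives $x=(1,\tfrac12,\tfrac12,x_4)$ with $x_4\approx0.484$. The set $P_{h_1}(x)$ consists of $0$, $e_1$ and a third point close to $(1.091,0.091,0.091,0.058)$. Their common objective value is approximately $1.734$.

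## 5 Conclusions

A scale invariant function has a proximity operator that is continuous outside its dead zone exactly when it is the square of a nonnegative sublinear function divided by the squared Euclidean norm. Such a function is determined by its dead zone, and its proximity operator reduces to a monotone scalar equation. Among the functions that count correctly on the coordinate axes and the sign vectors, only $(\ell_1/\ell_2)^2$ qualifies. This gives a structural reason for the difference between $h_2$ and $h_1$ observed in [1]. For the powers $0<p<2$ of $\ell_1/\ell_2$, we found the exact largest number of proximal points.

All these results use a quadratic data term. It would be useful to know whether any nonconstant scale invariant function has the same continuity property for other data terms, such as the Kullback–Leibler divergence.

## References

[1] Jia, J., Prater-Bennette, A., Shen, L.: Computing proximity operators of scale and signed permutation invariant functions. arXiv:2404.00713 (2024)

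[2] Rahimi, Y., Wang, C., Dong, H., Lou, Y.: A scale-invariant approach for sparse signal recovery. SIAM Journal on Scientific Computing **41**(6), A3649–A3672 (2019)

[3] Lopes, M.E.: Unknown sparsity in compressed sensing: Denoising and inference. IEEE Transactions on Information Theory **62**(9), 5145–5166 (2016)

[4] He, H., Wang, H., Wang, J., Shi, Q.: The effective number of nonzeros: Theory and regularization for sparse recovery. arXiv:2603.13826 (2026)

[5] Fan, J., Li, R.: Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association **96**, 1348–1360 (2001)

[6] Wang, X.: On Chebyshev functions and Klee functions. Journal of Mathematical Analysis and Applications **368**, 293–310 (2010)

[7] Tao, M.: Minimization of $L_1$ over $L_2$ for sparse signal recovery with convergence guarantee. SIAM Journal on Scientific Computing **44**(2), A770–A797 (2022)

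[8] Tao, M., Zhang, X.-P.: Unified analysis on $L_1$ over $L_2$ minimization for signal recovery. arXiv:2108.01269 (2021)

[9] Shen, L., Song, G.: Proximity operator of the $\ell_1$ over $\ell_2$ function. Preprint (2026). Cited from memory; no proof here depends on it.

[10] Jia, J., Prater-Bennette, A., Shen, L.: Signal and image recovery with scale and signed permutation invariant sparsity-promoting functions. arXiv:2511.05777 (2025)

[11] Zhang, N., Chen, H., Li, Q., Zhou, J.: An efficient proximal algorithm for squared $L_1$ over $L_2$ regularized sparse recovery. arXiv:2511.05255 (2025)

[12] Gribonval, R., Nikolova, M.: A characterization of proximity operators. arXiv:1807.04014 (2018)

[13] Yukawa, M.: Continuous relaxation of discontinuous shrinkage operator: Proximal inclusion and conversion. arXiv:2409.05316 (2024)

[14] Klee, V.: Convexity of Chebyshev sets. Mathematische Annalen **142**, 292–304 (1961)

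[15] Volle, M., Hiriart-Urruty, J.-B.: A characterization of essentially strictly convex functions on reflexive Banach spaces. Nonlinear Analysis **75**, 1617–1622 (2012)

[16] Han, H., Nishimura, T.: Strictly convex Wulff shapes and $C^1$ convex integrands. Proceedings of the American Mathematical Society **145**, 3997–4008 (2017)

[17] Bai, F., Bartoli, A.: The proxy step-size technique for regularized optimization on the sphere manifold. IEEE Transactions on Pattern Analysis and Machine Intelligence (published online 2022)
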